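# TWO BATCHES GIVE NEARLY DIMENSION-FREE SHAPLEY ESTIMATION IN MONOTONE GAMES, UNLESS IT MUST BE UNBIASED AT A FIXED BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley values and other semi-values are estimated by querying a utility on sampled coalitions. For $n$ players and a bounded utility, ADALINA estimates the Shapley value to $\ell_2$ error $\epsilon$ with $O(n/\epsilon^2)$ queries. SLICE keeps this rate and is unbiased at a fixed budget, because earlier batches choose its coefficients. We ask what changes when earlier batches may choose the *coalitions*.

Consider the Shapley value of monotone games with values in $[0,1]$, for large $n$ and small $\epsilon\ge2^{-\sqrt n}$. Up to logarithmic factors, the query complexity is $\min\{n/\epsilon^2,1/\epsilon^4\}$ with one batch and $1/\epsilon^2$ with two or more. Our two-batch estimator, SPLIT, applies to every semi-value and every bounded game, at a cost that depends on the total absolute marginal contribution. It attains the rate above with no bias when its number of queries may be random. This condition cannot be removed: an $r$-batch estimator that is unbiased at a fixed budget needs $\widetilde\Omega(n^{1/(r+1)})$ queries even for constant mean squared error. With a polylogarithmic budget, unbiasedness therefore raises the number of batches from two to $\Theta(\log n/\log\log n)$.

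## 1 INTRODUCTION

A semi-value (Dubey et al., 1981) scores each of $n$ players by an average of its marginal contributions to a utility $U$. The Shapley value (Shapley, 1953) is the main example, and is widely used to credit features and training data. One query to $U$ can cost a model evaluation or a training run. Queries that do not depend on each other can run in parallel, so an estimator has two costs: its number of queries and its number of sequential batches.

Earlier estimators fall into two groups (Section E). The first draws coalitions without looking at $U$. It includes permutation sampling (Castro et al., 2009), KernelSHAP (Lundberg & Lee, 2017), regression adjustment (Witter et al., 2025), ADALINA (Li et al., 2026) and SLICE (Anonymous, 2027). The last two guarantee $O(n/\epsilon^2)$ queries for the common semi-values. The second group adapts its coalitions to earlier answers (Castro et al., 2017; Liu et al., 2026; Rundel et al., 2026). For the Shapley value of a monotone game, the folklore method of bisecting random permutations needs only $O(\epsilon^{-2}\log n)$ queries, but takes about $\log_2n$ batches.

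SLICE raises two questions. First, it uses past batches to improve its control variates and leaves its sampling law alone. Could better control variates replace adaptive sampling altogether? Second, it obtains unbiasedness at a fixed horizon without losing rate, and leaves data-dependent horizons open. Is fixed-horizon unbiasedness still free for faster estimators?

On monotone games both answers are no. We propose SPLIT (Semi-values by Probed Local Identification Tests). Its first batch finds coalitions where the utility is unstable, and its second identifies the responsible players by group tests. We then construct monotone games that hide a weak signal under noise at every scale. They give both of our main lower bounds.

The paper makes three contributions:

- **Two batches.** SPLIT is unbiased for every semi-value and bounded game (Theorem 5.1). For the Shapley value of monotone games it needs $O(\epsilon^{-2}\log^4n)$ expected queries. A fixed-budget version, which may be biased, has the same rate up to logarithms (Theorem 5.2).
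- **One batch.** With coalitions fixed in advance, no control variate or surrogate beats $\min\{n/\epsilon^2,1/\epsilon^4\}$ for this problem by more than logarithmic factors (Theorem 5.4).
- **Unbiasedness.** For the same problem, unbiasedness at a fixed budget forces a polynomial dependence on $n$ for any constant number of batches (Theorem 5.6).

| Batches | Budget | Unbiased | Queries |
|---|---|---|---|
| $1$ | fixed | not required | $\widetilde\Theta(\min\{n\epsilon^{-2},\epsilon^{-4}\})$ |
| $1$ | fixed | yes | $\widetilde\Theta(n\epsilon^{-2})$ |
| $2$ or more | fixed | not required | $\widetilde\Theta(\epsilon^{-2})$ |
| $2$ | expected | yes | $\widetilde O(\epsilon^{-2})$ |
| $2$ | fixed | yes | $\widetilde O(\epsilon^{-2}+\sqrt n/\epsilon)$ |
| $r$ (constant $\epsilon$) | fixed | yes | $\widetilde\Omega(n^{1/(r+1)})$ and $O(rn^{1/r})$ |

Table 1: Queries for mean squared error $\epsilon^2$ in the Shapley value of monotone $[0,1]$-valued games, for large $n$ and small $\epsilon\ge2^{-\sqrt n}$. Tildes hide powers of $\log(n/\epsilon)$.

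## 2 PRELIMINARIES

### 2.1 Semi-values

Let $N=[n]$ with $n\ge2$, and let $U:2^N\to[0,1]$. Any utility with known bounds can be rescaled to this range. Write $D_iU(S)=U(S\cup\{i\})-U(S\setminus\{i\})$.

**Definition 2.1 (Semi-value).** *Let $\mu$ be a probability measure on $[0,1]$. Draw $p\sim\mu$ and put each player in $S$ independently with probability $p$. The semi-value is $\phi_i(U)=\mathbb E\,D_iU(S)$.*

The Shapley value has uniform $\mu$. Beta Shapley values with parameters at least one have a bounded density. A weighted Banzhaf value has a point mass at some $w\in(0,1)$.

### 2.2 Variation

With $S$ as above, set
$$V_i=\mathbb E|D_iU(S)|,\qquad V=\sum_iV_i .$$
A game is *monotone* if every $D_iU$ is nonnegative, and *simple* if it is also $\{0,1\}$-valued. Monotone games have $V_i=\phi_i$, so $V\le1$ for the Shapley value.

Tree games also have small variation. Take the path-dependent game of a depth-$d$ tree with leaves in $[0,1]$. Then $|D_iU(S)|$ is at most the probability that the root-to-leaf walk defining $U(S)$ meets feature $i$. Hence $V\le d$, and the same holds for averages of such trees.

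### 2.3 Batches and budgets

An *$r$-batch estimator* draws a random seed and submits $r$ lists of coalitions. Each list is predictable: it is determined by the seed and the answers to earlier lists. Computation and memory are unrestricted. The estimator has *budget* $T\ge1$ if it never makes more than $T$ queries. Its MSE is $\mathbb E\|\widehat\phi-\phi\|_2^2$.

In this terminology SLICE has one batch, since none of its coalitions depends on an answer.

## 3 MOTIVATIONS

**Sparse marginal contributions.** In a $\{0,1\}$-valued game, a random coalition has on average only $V$ players with a nonzero marginal contribution. Checking all $n$ players wastes most queries when $V\ll n$.

**Group tests.** If exactly one member of a group affects the utility, $O(\log n)$ simultaneous queries identify it. Large groups are cheap per player, but interactions within them cause bias. Singletons are exact but expensive. The right group size varies with the coalition.

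**Sharing one probe.** We remove the bias by telescoping over group sizes. Two consecutive sizes can disagree only if moving the extra players changes the utility. A two-query probe samples this event without committing to the players who will be tested. One probe can therefore serve all players, and the second batch is spent only where probes fire.

## 4 METHOD

Throughout, $L=\lceil\log_2n\rceil$ and $q=2L+1$, so that $2^{1-q}\le n^{-2}$.

### 4.1 Reduction to Boolean subgames

Let $\alpha_p=2\min\{p,1-p\}$. With the convention $0^0=1$, define a measure on pairs $(p,F)$, $\emptyset\ne F\subseteq N$, and its total mass:
$$\nu(dp,F)=\alpha_p^{|F|-1}(1-\alpha_p)^{n-|F|}\mu(dp),\qquad \kappa=\int\sum_{l=0}^{n-1}(1-\alpha_p)^l\,\mu(dp)\ge1. \tag{1}$$
The Shapley value has $\kappa\le1+\ln n$. Any bounded density gives $\kappa=O(\log n)$, and weighted Banzhaf values have $\kappa\le1/\alpha_w$.

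To draw a *random subgame*, take $(p,F)\sim\nu/\kappa$ and an independent uniform $\lambda\in[0,1]$. Let $B=\emptyset$ if $p\le1/2$ and $B=N\setminus F$ otherwise. Set
$$f(S)=\mathbf 1\{U(B\cup S)>\lambda\},\qquad S\subseteq F.$$
For uniform $S\subseteq F$, let $b_i(f)=\mathbb E\,D_if(S)$ and $I_i(f)=\mathbb E|D_if(S)|$. Vectors indexed by $F$ are extended by zero to $N$. Put
$$I(f)=\sum_iI_i(f),\qquad \bar I_i(f)=I_i(f)+n^{-2}\mathbf 1\{i\in F\},\qquad \bar V_i=V_i+n^{-2}.$$

**Lemma 4.1 (Reduction).** *We have $\kappa\,\mathbb E\,b_i(f)=\phi_i$, $\ \kappa\,\mathbb E\,I_i(f)=V_i$ and $\ \kappa\,\mathbb E\,\bar I_i(f)=\bar V_i$.*

### 4.2 Identification tests

Fix $f$ and let $K=|F|$. To *redraw* a set of players means to decide their membership by fresh fair coins.

A *$k$-test* draws a uniform $S\subseteq F$ and an independent uniform $k$-subset $R\subseteq F$. Its rows $Y_1,\dots,Y_q$ are obtained from $S$ by independently redrawing $R$. Its output is
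$$A_i=\begin{cases}+1,& i\in R\text{ and }f(Y_u)=\mathbf 1\{i\in Y_u\}\text{ for all }u,\\-1,& i\in R\text{ and }f(Y_u)=\mathbf 1\{i\notin Y_u\}\text{ for all }u,\\0,&\text{otherwise.}\end{cases}$$
For $i\in F$, let $\psi^{(k)}_i=\mathbb E[A_i\mid i\in R]$.

**Lemma 4.2 (Tests).** *We have $\psi^{(1)}=b(f)$. For every $k$ and $i\in F$, $\ \mathbb E[A_i^2\mid i\in R]\le\bar I_i(f)$.*

With $k_j=\min\{2^j,K\}$, this gives
$$b(f)=\psi^{(K)}+\sum_{j=0}^{L-1}\big(\psi^{(k_j)}-\psi^{(k_{j+1})}\big). \tag{2}$$

### 4.3 Probes and predictable completions

Fix a level $j$ with $k_j<K$. Write $k=k_j$, $d=k_{j+1}-k_j$ and $\rho=K/k$. Note that $d\le\min\{k,K/2\}$.

Run a $k$-test and draw a uniform $d$-subset $H\subseteq F\setminus R$. Obtain $Y'_u$ from $Y_u$ by redrawing $H$, independently for each $u$. The rows $Y'_u$ form a $(k+d)$-test on $R\cup H$. Call its output $A'$. Define
$$\Delta_i=\mathbf 1\{i\in R\}(A_i-A'_i),\qquad W=\#\{u:f(Y_u)\ne f(Y'_u)\}.$$
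The *probe* is $\mathcal P=(f,H,Y_1,Y'_1)$. It *fires* if $f(Y_1)\ne f(Y'_1)$. Set
$$X=\frac{\rho q}{W}\,\Delta\quad\text{if the probe fires},\qquad X=0\quad\text{otherwise}. \tag{3}$$

The probe can be generated first. Given $(H,R)$, the coalition $Y_1$ is uniform and $Y'_1$ is $Y_1$ with $H$ redrawn. This law does not involve $R$. So, given $\mathcal P$, the set $R$ is a uniform $k$-subset of $F\setminus H$. A *completion* draws such an $R$, obtains $Y_2,\dots,Y_q$ from $Y_1$ by redrawing $R$, forms $Y'_2,\dots,Y'_q$, and returns $X$. It costs fewer than $2q$ queries.

**Lemma 4.3 (Probe sharing).** *For fixed $f$, $\ \mathbb EX=\psi^{(k)}-\psi^{(k+d)}$, and*
$$\mathbb EX_i^2\le4q\rho\,\bar I_i(f),\qquad \mathbb E[X_i\mid\mathcal P]^2\le\frac2\rho\,\mathbb E[X_i^2\mid\mathcal P],\qquad \mathbb P(\text{fire})\le\frac{I(f)}{2\rho}.$$

By the second inequality, averaging $\rho$ completions removes the factor $\rho$ from the first. By the third, these completions cost only $O(qI(f))$ queries in expectation.

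### 4.4 The SPLIT estimator

**Algorithm 1** One replicate of SPLIT

1. Draw independent random subgames $f_0,\dots,f_L$.
2. *First batch.* Run a $K$-test on $f_L$, where $K$ is its number of players, and call the output $A$. For each $j<L$, query a level-$j$ probe of $f_j$ if $f_j$ has more than $2^j$ players.
3. *Second batch.* For each probe that fires, let $\bar X^{(j)}$ be the average of $\lceil\rho\rceil$ independent completions. At all other levels set $\bar X^{(j)}=0$.
4. **Return** $G=\kappa\big(A+\sum_{j<L}\bar X^{(j)}\big)$.

SPLIT averages independent replicates, all run in the same two batches.

## 5 THEORY

### 5.1 Unbiasedness and variance

Let $\Gamma=L^3(1+V)(\kappa+LV)$. For the Shapley value, $\Gamma=O(\log^4n)$ on monotone games and $\Gamma=O(d^2\log^4n)$ on the depth-$d$ tree games of Section 2.2.

**Theorem 5.1 (Two batches, random budget).** *For every semi-value and every $U:2^N\to[0,1]$,*
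$$\mathbb EG=\phi(U),\qquad \operatorname{Var}(G_i)\le13qL\kappa\bar V_i,$$
*and a replicate makes at most $\bar c=2q(1+LV/\kappa)$ queries in expectation. Hence, for $\epsilon\le1$, SPLIT has MSE at most $\epsilon^2$ with $O(\Gamma/\epsilon^2)$ expected queries.*

### 5.2 Fixed budgets

The first batch reveals the cost of the second. To respect a budget, we can drop the replicates that do not fit, or thin out the completions.

**Theorem 5.2 (Query complexity).** *There are a universal constant $C_0$ and a two-batch estimator with budget $T$ such that the following holds. For every semi-value, every $U:2^N\to[0,1]$ and $\epsilon,\delta\in(0,1]$,*
$$T\ge C_0\frac{\Gamma}{\epsilon^2}\log\frac2\delta\quad\Longrightarrow\quad\mathbb P\big(\|\widehat\phi-\phi\|_2>\epsilon\big)\le\delta .$$
*The estimator uses $\delta$ but not $V$. It may be biased.*

For the Shapley value of monotone games, $\|\phi\|_2\le1$. Taking $\delta=\epsilon^2$ and projecting onto the unit ball then gives MSE at most $5\epsilon^2$.

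**Theorem 5.3 (Unbiasedness at a fixed budget).** *Let $m=\lfloor T/(6qL)\rfloor\ge1$. For every semi-value there is a two-batch estimator with budget $T$ that is unbiased for every $U:2^N\to[0,1]$ and satisfies*
$$\operatorname{Var}(\widehat\phi_i)\le\frac{9qL\bar V_i}{m}\Big(\kappa+V+\frac{\kappa n}{m}\Big).$$

For the Shapley value of a monotone game and $T\ge n$, the MSE is thus at most $\operatorname{polylog}(n)/T$. The guarantee for SLICE is $O(n/T)$.

### 5.3 The limits of one batch

The remaining results concern the Shapley value. The constants $c,\epsilon_0>0$ and $n_0$ are universal.

**Theorem 5.4 (One batch).** *Let $n\ge n_0$ and $2^{-\sqrt n}\le\epsilon\le\epsilon_0$. If a one-batch estimator with budget $T$ has MSE at most $\epsilon^2$ on every simple game, then*
$$T\ge c\,\min\Big\{\frac{n}{\epsilon^2\log^3(1/\epsilon)},\ \frac1{\epsilon^4\log^7(1/\epsilon)}\Big\}.$$

The following elementary bounds complete Table 1.

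**Proposition 5.5 (Matching bounds).** *Let $\epsilon\le1$, and consider MSE at most $\epsilon^2$ on all monotone $[0,1]$-valued games.*

*(a) One batch achieves it with budget $O(n/\epsilon^2)$ and no bias, or with budget $O(\epsilon^{-4}\log^3n)$.*

*(b) If $n\ge n_0$ and $2^{-\sqrt n}\le\epsilon\le\epsilon_0$, it requires budget at least $c/(\epsilon^2\log(1/\epsilon))$ for any number of batches.*

*(c) With $r$ batches it is achieved with budget $O(rn^{1/r}/\epsilon^2)$ and no bias on monotone games.*

### 5.4 The price of fixed-budget unbiasedness

Theorem 5.3 has a term polynomial in $n$ that Theorems 5.1 and 5.2 do not have. Some such term is unavoidable.

**Theorem 5.6 (Unbiased estimators).** *Let $n\ge n_0$ and $2^{-\sqrt n}\le\epsilon\le1$. Suppose an $r$-batch estimator with budget $T$ is unbiased and has MSE at most $\epsilon^2$ on every simple game. Then*
$$(T+1)^{r+1}\ge\frac{c\,n}{\epsilon^2\log^3(n/\epsilon)} .$$
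*For $r=1$ the left side can be replaced by $T+1$.*

**Corollary 5.7 (Batches for a polylogarithmic budget).** *Fix $\epsilon\in(0,1]$, and require MSE $\epsilon^2$ on monotone $[0,1]$-valued games with $\operatorname{polylog}(n)$ queries. Two batches suffice if either bias or a random budget is allowed. If neither is allowed, $\Theta(\log n/\log\log n)$ batches are necessary and sufficient.*

This follows from Theorems 5.1, 5.2 and 5.6 and Proposition 5.5(c).

## 6 CONCLUSION

For the Shapley value of monotone games, SLICE's rate is optimal up to logarithms among unbiased fixed-budget estimators that choose their coalitions in advance. One predictable choice of coalitions removes the factor $n$, up to logarithms. At polylogarithmic cost, an estimator can have any two of three properties: constantly many batches, a fixed budget, and exact unbiasedness. It cannot have all three.

## A AUXILIARY IDENTITIES

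### A.1 Proof of Lemma 4.1

The restriction of $\nu$ to $\{i\in F\}$ is a probability measure. Under it, $p\sim\mu$ and each other player lies in $F$ independently with probability $\alpha_p$. In particular, $\kappa\,\mathbb P(i\in F)=1$.

Take $S\subseteq F$ uniform. Given $p$, the other players lie in $B\cup S$ independently. The probability is $\alpha_p/2$ for $p\le1/2$ and $1-\alpha_p/2$ otherwise, and both equal $p$.

Finally, averaging over $\lambda$ turns $D_if(S)$ into $D_iU(B\cup S)$ and $|D_if(S)|$ into $|D_iU(B\cup S)|$. ∎

### A.2 Proof of Lemma 4.2

Condition on $R\ni i$ and on $S\setminus R$. Let $\beta$ be the conditional mean of $D_if(Y_1)$. The rows are now independent, and each satisfies $f(Y_u)=\mathbf 1\{i\in Y_u\}$ with probability $(1+\beta)/2$. So $A_i=\pm1$ with probability $((1\pm\beta)/2)^q$.

If $k=1$, then $\beta\in\{0,\pm1\}$, and the conditional mean of $A_i$ is $\beta$. Averaging gives $\psi_i^{(1)}=b_i(f)$.

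For any $k$, the conditional second moment is an even convex function of $\beta$. It equals $2^{1-q}$ at $0$ and $1$ at $\pm1$, so it is at most $|\beta|+2^{1-q}$. Since $Y_1$ is uniform, $\mathbb E|\beta|\le I_i(f)$. ∎

### A.3 Proof of Lemma 4.3

Fix $i\in F$. We have $\mathbb P(i\in R)=1/\rho$. Given $i\in R$, the set $R\cup H$ is uniform among $(k+d)$-sets containing $i$. Lemma 4.2 and $(A_i-A_i')^2\le2A_i^2+2A_i'^2$ therefore give
$$\rho\,\mathbb E\Delta_i=\psi_i^{(k)}-\psi_i^{(k+d)},\qquad \rho\,\mathbb E\Delta_i^2\le4\bar I_i(f).$$

The rows $Y_u$ and $Y'_u$ agree on $R$, so $W=0$ implies $\Delta=0$. The pairs $(Y_u,Y'_u)$ are exchangeable given $(R,H)$, and $(W,\Delta)$ is symmetric in them. Thus $\mathbb P(\text{fire}\mid W,\Delta)=W/q$. By (3),
$$\mathbb EX=\rho\,\mathbb E\Delta,\qquad \mathbb EX_i^2=\rho^2q\,\mathbb E\big[\Delta_i^2/W;\,W\ge1\big]\le4q\rho\,\bar I_i(f).$$

Next, $X_i=0$ unless $i\in R$, and $\mathbb P(i\in R\mid\mathcal P)\le k/(K-d)\le2/\rho$. Cauchy–Schwarz gives the second inequality.

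For the third, pass from $Y_1$ to $Y'_1$ by redrawing the players of $H$ one at a time. Every intermediate coalition is uniform, so redrawing player $l$ changes $f$ with probability $I_l(f)/2$. A union bound gives $\mathbb P(\text{fire})\le dI(f)/(2K)\le I(f)/(2\rho)$. ∎

## B UNBIASEDNESS AND QUERY COMPLEXITY

### B.1 Proof of Theorem 5.1

The subgames $f_j$ all have the same law. Lemmas 4.1–4.3 and (2) give $\mathbb EG=\kappa\,\mathbb E\,b(f)=\phi$.

Fix $f_j$. The completions are independent given the probe, so
$$\mathbb E\big(\bar X^{(j)}_i\big)^2\le\mathbb E\big[\mathbb E[X_i\mid\mathcal P]^2\big]+\frac{\mathbb EX_i^2}{\lceil\rho\rceil}\le\frac3\rho\,\mathbb EX_i^2\le12q\,\bar I_i(f_j).$$
Also $\mathbb E[A_i^2\mid f_L]\le\bar I_i(f_L)$. The $L+1$ terms of $G$ are independent. By Lemma 4.1, $\operatorname{Var}(G_i)\le(1+12qL)\kappa\bar V_i$.

The first batch has at most $q+2L\le2q$ queries. Given $f_j$, the expected second-batch cost of level $j$ is at most
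$$\frac{I(f_j)}{2\rho}\cdot2\rho\cdot2q=2qI(f_j).$$
Since $\mathbb EI(f_j)=V/\kappa$, the expected total is at most $\bar c$.

The total variance is at most $\sigma^2:=13qL\kappa(V+1/n)$. Averaging $\lceil\sigma^2/\epsilon^2\rceil$ replicates gives MSE at most $\epsilon^2$. The expected cost is at most $\bar c(1+\sigma^2)/\epsilon^2=O(\Gamma/\epsilon^2)$. ∎

### B.2 Proof of Theorem 5.2

Use $n_\delta=\lceil8\ln(2/\delta)\rceil$ independent groups, each with budget $T'=\lfloor T/n_\delta\rfloor$. A group runs the first batch of $m_1=\lfloor T'/(4q)\rfloor$ replicates. It then completes the longest initial segment of them whose second batches cost at most $T'/2$ in total. It returns their average, or zero if the segment is empty.

For the analysis, imagine that all $m_1$ replicates are completed. Let $\bar G_m$ be the average of the first $m$, and let $m_0=\lceil72\sigma^2/\epsilon^2\rceil$. For large $C_0$ we have $T'\ge16\bar cm_0$, and hence $m_1\ge m_0$.

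By Markov's inequality, the segment is shorter than $m_0$ with probability at most $1/8$. The averages $\bar G_m$ form a reverse martingale, so Doob's inequality gives
$$\mathbb P\Big(\max_{m_0\le m\le m_1}\|\bar G_m-\phi\|_2>\epsilon/3\Big)\le\frac{9\sigma^2}{m_0\epsilon^2}\le\frac18 .$$
Each group is therefore within $\epsilon/3$ of $\phi$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups are this accurate, except with probability $e^{-n_\delta/8}\le\delta$.

Return the group estimate that is the center of the smallest ball containing more than half of the group estimates. On the event above, this ball has radius at most $2\epsilon/3$ and contains an accurate estimate. The error is then at most $\epsilon$. ∎

### B.3 Proof of Theorem 5.3

Run the first batch of $m$ replicates and treat each level separately. Let $\rho_t$ be the value of $\rho$ in replicate $t$, and let $\Sigma$ be the sum of $\rho_t$ over the probes that fire. Give each such probe $M_t=\lceil m\rho_t/\Sigma\rceil$ completions. A level uses at most $2m$ completions, so the total cost is at most $2qm+4qLm\le T$.

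The numbers $M_t\ge1$ are predictable. Given the first batch, each $\bar X^{(j)}$ therefore still has mean $\mathbb E[X\mid\mathcal P]$. This proves unbiasedness.

Now decompose the variance of one level by conditioning on the first batch. Terms with no probe count as zero. Lemmas 4.1 and 4.3 give $\kappa\,\mathbb E[X_i^2/\rho]\le4q\bar V_i$. The variance of the conditional mean is at most
$$\frac{2\kappa^2}m\,\mathbb E[X_i^2/\rho]\le\frac{8q\kappa\bar V_i}m .$$

For the conditional variance, use $1/M_t\le(n+\Sigma_{-t})/(m\rho_t)$, where $\Sigma_{-t}$ omits replicate $t$. This sum is independent of that replicate, and its mean is at most $mV/(2\kappa)$ by Lemma 4.3. The expected conditional variance is therefore at most
$$\frac{\kappa^2}m\Big(\frac nm+\frac V{2\kappa}\Big)\mathbb E[X_i^2/\rho]\le\frac{4q\bar V_i}m\Big(\frac{\kappa n}m+\frac V2\Big).$$
Sum over the $L$ independent levels and add $\kappa\bar V_i/m$ for the $K$-tests. ∎

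## C LOWER BOUNDS

Adding null players does not change the Shapley values of the others. An estimator for $n$ players thus gives one for any smaller number, and we may take $n=2^L$.

Let $2^{j_0}$ be the least power of two with $10n(8/9)^{2^{j_0}}\le\epsilon^2$. Then $2\le2^{j_0}=O(\log(n/\epsilon))$. We assume
$$2^{j_0}\le n/10, \tag{4}$$
and check this in each application.

### C.1 The hard games

Order the players uniformly at random. For $j_0\le j\le L$, let $J_j$ be the first $2^j$ players and let
$$a_j=\frac{n}{40L2^j}.$$
For every $j$ and $E\subseteq J_j$, draw an independent $\xi_{j,E}$ with density $g(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Extended by zero, $g$ is continuously differentiable. Its score $\chi=-g'/g$ has mean $0$ and second moment $\pi^2$.

Let $\tau$ be independent and uniform on $[0.3n,0.7n]$. For $\theta\in(-\gamma,\gamma)^n$ with $\gamma\le1/40$, define
$$h(S)=|S|+\langle\theta,\mathbf 1_S\rangle+\sum_{j=j_0}^La_j\big(2|S\cap J_j|+\xi_{j,S\cap J_j}\big),\qquad U(S)=\mathbf 1\{h(S)\ge\tau\}. \tag{5}$$
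Adding a player increases $|S|+\langle\theta,\mathbf 1_S\rangle$. It cannot decrease any term of the sum, because the $\xi$'s lie in $[-1,1]$. Hence $U$ is simple. Moreover,
$$\big|h(S)-|S|\big|\le\gamma n+\sum_j3\cdot2^ja_j\le n/10. \tag{6}$$

For fixed $J=(J_j)_j$ and $\tau$, let $\Phi(\theta)=\mathbb E_\xi\,\phi(U)$. Write $\operatorname{div}\Phi=\sum_i\partial\Phi_i/\partial\theta_i$.

**Lemma C.1 (Signal).** *For all $J$ and $\theta$, $\ \mathbb E_\tau\operatorname{div}\Phi\ge1/4$. For all $J,\theta,\tau$, $\ \mathbb E_\xi\|\phi(U)-\Phi\|_2^2\le\epsilon^2$.*

*Proof.* Write $s=|S|$. The Shapley value is $\phi(U)=\sum_SU(S)w_S$, where
$$(w_S)_i=\frac1{s\binom ns}\ \ \text{for }i\in S,\qquad (w_S)_i=-\frac1{(n-s)\binom ns}\ \ \text{for }i\notin S.$$
Let $g_S$ be the density of $h(S)$ under $\xi$, which is continuous. The derivative of $\mathbb E_\xi U(S)$ in $\theta_i$ is $\mathbf 1\{i\in S\}g_S(\tau)$. So
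$$\operatorname{div}\Phi=\sum_{S\ne\emptyset}\binom ns^{-1}g_S(\tau).$$
If $0.4n\le s\le0.6n$, then (6) gives $\mathbb E_\tau g_S(\tau)=1/(0.4n)$. There are at least $0.1n$ such sizes, and the other terms are nonnegative. This proves the first claim.

By (6), $U(S)$ depends on $\xi$ only if $0.2n\le s\le0.8n$. For these sizes, $\|w_S\|_2^2\le(10/n)\binom ns^{-2}$. If $S$ and $S'$ differ on $J_{j_0}$, they share no $\xi$, so $U(S)$ and $U(S')$ are independent.

A uniform coalition of such a size has any given intersection with $J_{j_0}$ with probability at most $(8/9)^{2^{j_0}}$. Indeed, by (4), each successive membership outcome has conditional probability at most $0.8n/0.9n$. Summing covariances over at most $n^2$ pairs of sizes bounds the variance by $10n(8/9)^{2^{j_0}}\le\epsilon^2$. ∎

An estimator with MSE at most $\epsilon^2$ on every simple game therefore satisfies
$$\mathbb E\|\widehat\phi-\Phi\|_2^2\le4\epsilon^2. \tag{7}$$

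### C.2 Cells

Fix the estimator's seed. Let $\mathcal Q$ be the set of coalitions that it queries on at least one simple game. Put $Q=T$ if $r=1$ and $Q=2^T$ otherwise. Answers are binary, so $|\mathcal Q|\le Q$. The set $\mathcal Q$ does not depend on $J$.

A *level-$j$ cell* is a class of members of $\mathcal Q$ with the same intersection with $J_j$. The cells are nested, and level-$L$ cells are singletons. Choose a representative $S_C$ of each cell $C$. Set $v_C=\mathbf 1_{S_C}$ at level $j_0$. At the other levels set $v_C=\mathbf 1_{S_C}-\mathbf 1_{S_{C'}}$, where $C'$ is the parent of $C$. Then
$$\mathbf 1_S=\sum_{C\ni S}v_C\qquad(S\in\mathcal Q). \tag{8}$$

Let $j(C)$ be the level of $C$, and let $\Lambda=\max_C2^{j(C)}\|v_C\|_1/n$. Then $\Lambda\le n$ and
$$\|v_C\|_2^2=\|v_C\|_1\le40L\Lambda\,a_{j(C)}. \tag{9}$$

Two fixed coalitions at Hamming distance more than $tn/2^j$ agree on $J_{j-1}$ with probability at most $e^{-t/2}$. So the maximum over levels $j>j_0$ in the definition of $\Lambda$ exceeds $t$ with probability at most $LQ^2e^{-t/2}$. Level $j_0$ contributes at most $2^{j_0}$. Integrating the tail gives
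$$\mathbb E_J\Lambda\le\bar\Lambda:=2^{j_0}+2\ln(LQ^2)+2. \tag{10}$$

### C.3 The information in $r$ batches

**Lemma C.2 (Information bound).** *Fix the seed and $J$, and suppose $40L\Lambda\gamma\le1$. For all $\theta\in(-\gamma,\gamma)^n$ and all $\tau$ there is a random vector $\ell$ such that*
$$\mathbb E_\xi\ell=0,\qquad \operatorname{div}\mathbb E_\xi\widehat\phi=\mathbb E_\xi\langle\widehat\phi,\ell\rangle,\qquad \mathbb E_{\tau,\xi}\|\ell\|_2^2\le(40\pi L)^2\Lambda\,\frac{(T+1)^r}n .$$

*Proof.* **Absorbing the signal.** Let $\xi_C$ be the level-$j(C)$ variable shared by the members of $C$. Put
$$Z_C=\langle\theta,v_C\rangle+a_{j(C)}\xi_C .$$
By (9), $|Z_C|\le2a_{j(C)}$. By (8), every $S\in\mathcal Q$ has
$$h(S)=h_0(S)+\sum_{C\ni S}Z_C,$$
where $h_0$ involves neither $\theta$ nor $\xi$. So $\widehat\phi$ is a function of $(Z_C)_C$ that takes finitely many values and does not otherwise depend on $\theta$. Differentiating the product density of $(Z_C)_C$ gives
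$$\operatorname{div}\mathbb E_\xi\widehat\phi=\sum_C\mathbb E_\xi\big[\chi(\xi_C)\langle\widehat\phi,v_C\rangle\big]/a_{j(C)} . \tag{11}$$

**Reading few variables.** Answer each query $S$ by visiting its cells from coarse to fine. At level $j$, compare $\tau$ with the sum of $h_0(S)$ and the variables $Z_C$ of the coarser cells. If they differ by more than $4a_j$, stop. The answer is then determined, since the remaining terms total less than $4a_j$ in absolute value. Otherwise *open* the level-$j$ cell, read its variable, and continue.

This simulates the estimator by a decision tree on the variables $Z_C$. Let $O_C$ be the event that $C$ is ever opened. It is determined by the variables other than $\xi_C$. Outside $O_C$, so is the output. Since $\mathbb E\chi(\xi_C)=0$, we may insert $\mathbf 1_{O_C}$ in (11). The first two claims then hold with
$$\ell=\sum_C\mathbf 1_{O_C}\,\chi(\xi_C)\,v_C/a_{j(C)} .$$

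For $C\ne C'$, consider the event that both are opened and $C$ is opened first. It is determined by the variables other than $\xi_{C'}$. Splitting according to the order shows that the summands of $\ell$ are orthogonal. By (9),
$$\mathbb E_\xi\|\ell\|_2^2\le\pi^2\sum_j\frac{40L\Lambda}{a_j}\ \mathbb E_\xi\#\{\text{opened cells of level }j\}. \tag{12}$$

**Counting opened cells.** Now fix $\xi$ and let only $\tau$ vary. The answers to a given batch take at most $T+1$ patterns, because they compare at most $T$ fixed numbers with $\tau$. The first $r-1$ batches of answers determine all the queries. Hence at most $T(T+1)^{r-1}\le(T+1)^r$ coalitions are queried for any value of $\tau$.

A query $S$ opens a level-$j$ cell only if $|h(S)-\tau|\le8a_j$. For a fixed $S$, this has probability at most $16a_j/(0.4n)=40a_j/n$. The expected number of opened level-$j$ cells is therefore at most $40a_j(T+1)^r/n$. Substitute this in (12). The factors $a_j$ cancel, and there are at most $L$ levels. ∎

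### C.4 Proof of Theorem 5.4

First work with $n=2^L$ satisfying (4). Put $\gamma=1/(80L\bar\Lambda)$. Draw $\theta$ independently from the density $\varpi(\theta)=\prod_ig(\theta_i/\gamma)/\gamma$, for which $\mathbb E\|\nabla\ln\varpi\|_2^2=\pi^2n/\gamma^2$.

The event $\mathcal G=\{\Lambda\le2\bar\Lambda\}$ depends only on the seed and $J$. By (10) it has probability at least $1/2$, and Lemma C.2 applies on it. Fix the seed, $J$ and $\tau$ on this event. The density $\varpi$ vanishes on the boundary of its cube, so integration by parts gives
$$\mathbb E_{\theta,\xi}\langle\widehat\phi-\Phi,\nabla\ln\varpi\rangle=\mathbb E_\theta\operatorname{div}\Phi-\mathbb E_\theta\operatorname{div}\mathbb E_\xi\widehat\phi .$$
Lemma C.2 gives $\mathbb E_\xi\langle\widehat\phi-\Phi,\ell\rangle=\operatorname{div}\mathbb E_\xi\widehat\phi$. Add the two identities, average, and apply Lemma C.1:
$$\frac18\le\mathbb E[\mathbf 1_{\mathcal G}\operatorname{div}\Phi]=\mathbb E\big[\mathbf 1_{\mathcal G}\langle\widehat\phi-\Phi,\ \ell+\nabla\ln\varpi\rangle\big].$$
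Cauchy–Schwarz, (7) and Lemma C.2 with $r=1$ now yield, for a universal $C_1$,
$$\epsilon^{-2}\le C_1\big(L^2\bar\Lambda\,T/n+L^2\bar\Lambda^2n\big). \tag{13}$$

Return to general $n$ and write $z=\ln(1/\epsilon)$. Let $n'$ be the largest power of two not exceeding $\min\{n,\ c_1\epsilon^{-2}z^{-4}\}$, where $c_1\le1$ is chosen below. For any fixed $c_1$, condition (4) holds for $n'$ when $n_0$ is large and $\epsilon_0$ is small, because $z\le\sqrt n$.

We may assume $T\le\epsilon^{-4}$. For $n'$ players, both $L$ and $\bar\Lambda$ are then $O(z)$, with constants independent of $c_1$. So (13) gives
$$\epsilon^{-2}\le C_2\big(z^3T/n'+z^4n'\big).$$
Taking $c_1\le1/(2C_2)$ leaves $T\ge n'/(2C_2\epsilon^2z^3)$, which is the claim. ∎

### C.5 Proof of Theorem 5.6

Round $n$ down to a power of two. Condition (4) holds for large $n_0$, since $\epsilon\ge2^{-\sqrt n}$. Take $\gamma=1/(40Ln)$, so that Lemma C.2 applies to every seed and every $J$.

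Unbiasedness gives $\mathbb E_{\rm seed}\mathbb E_\xi\widehat\phi=\Phi(\theta)$ for all $\theta\in(-\gamma,\gamma)^n$. We may differentiate under the average over seeds. Indeed, $\mathbb E_\xi\widehat\phi$ is a finite sum over simple games, with differentiable weights that do not depend on the seed.

At $\theta=0$, Lemmas C.1 and C.2, (7) and (10) give
$$\frac14\le\mathbb E\operatorname{div}\Phi=\mathbb E\langle\widehat\phi-\Phi,\ell\rangle\le2\epsilon\cdot40\pi L\sqrt{\bar\Lambda(T+1)^r/n}.$$
In general, $\bar\Lambda=O(T+\log(n/\epsilon))=O((T+1)\log(n/\epsilon))$. This proves the first claim.

For $r=1$ we may assume $T\le n/\epsilon^2$. Then $Q=T$ gives $\bar\Lambda=O(\log(n/\epsilon))$, which proves the second. ∎

## D PROOF OF PROPOSITION 5.5

**(a)** The unbiased importance-sampling estimator of Li et al. (2026) uses one batch of $T+2$ queries. For $|U|\le1$ its MSE is at most $nD^\star/T$, where $D^\star=O(1)$ for the Shapley value.

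For the second bound, draw a random subgame and a uniform $S\subseteq F$. By Lemma 4.1, the vector $2\kappa f(S)(\mathbf 1_S-\mathbf 1_{F\setminus S})$ has mean $\phi$. Its entries are bounded by $2\kappa$. By Hoeffding's inequality, the average $y$ of $T$ copies has $\mathbb E\|y-\phi\|_\infty=O(\kappa\sqrt{\log n/T})$.

Let $\widehat\phi$ be a point of the unit $\ell_1$ ball nearest to $y$ in $\ell_\infty$. Since $\|\phi\|_1\le1$,
$$\|\widehat\phi-\phi\|_2^2\le\|\widehat\phi-\phi\|_1\|\widehat\phi-\phi\|_\infty\le4\|y-\phi\|_\infty .$$
So $T=O(\epsilon^{-4}\log^3n)$ suffices.

**(b)** Assume $T\le\epsilon^{-2}$. Let $k$ be the least even integer with $n_k:=\binom k{k/2}\ge2T$. Then $n_k\le8T$ and $k=O(\log(1/\epsilon))$, so $k\le n$.

Use $k$ players. Let $U$ be $0$ below size $k/2$ and $1$ above it, with independent fair bits at size $k/2$. This game is simple. Given the transcript, at least $n_k/2$ bits remain independent and fair. Each contributes $\|w_S\|_2^2/4=1/(kn_k^2)$ to the posterior variance. Thus $\epsilon^2\ge1/(16kT)$.

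**(c)** Draw a uniform permutation and a uniform $\lambda\in[0,1]$. Output the unit vector of the player whose arrival first lifts $U$ above $\lambda$, or zero if there is none. This vector has mean $\phi$ and norm at most one.

By monotonicity, an $\lceil n^{1/r}\rceil$-ary search over prefixes finds the player in $r$ batches. Average $\lceil\epsilon^{-2}\rceil$ copies run in parallel. ∎

## E EXTENDED RELATED WORK

### E.1 Adaptivity in Semi-Value Estimation

Castro et al. (2017) and Liu et al. (2026) use a pilot batch to tune the sampling law. Rundel et al. (2026) select coalitions with a Gaussian-process surrogate. Uribarri & Matakos (2026) prove lower bounds, valid for adaptive methods, for *exact* computation on games of bounded interaction order. We know of no earlier trade-off between batches, bias and approximation error for semi-values. Polynomial gains from adaptivity are known for other randomized integration problems (Heinrich, 2024).

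The closest upper bound is the folklore search in Proposition 5.5(c), which needs $O(\sqrt n/\epsilon^2)$ queries with two batches. Chakrabarty & Seshadhri (2019) use bisection to test monotonicity at a cost nearly linear in the total influence. SPLIT replaces such sequential searches by one adaptive step.

### E.2 Sources of the Techniques

The telescoping sum (2) follows multilevel Monte Carlo (Giles, 2008). Reusing a probe is a form of splitting, as in Giles & Haji-Ali (2024). Isolating relevant coordinates in random groups is standard in junta testing (Fischer et al., 2004). Sizing a second stage from a first is standard in group testing (Damaschke & Sheikh Muhammad, 2010). Theorem 5.3 applies SLICE's predictability principle to sample allocation.

The nested cells of Section C are the random quadtrees used for Hamming space (see Chen et al., 2022). Sections C.4 and C.5 end with the van Trees and Cramér–Rao arguments (Gill & Levit, 1995). To our knowledge, the probe-sharing lemma, the monotone games (5) and the information bound of Lemma C.2 are new.

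## F LIMITATION AND FUTURE WORK

The results are theoretical, and we ran no experiments. The logarithmic factors in SPLIT are large, so we claim no advantage at the sizes of current benchmarks. A two-batch run must also store its fired probes, so it does not keep SLICE's linear memory.

The lower bounds are proved for the Shapley value only. For unbiased fixed-budget estimation with $r\ge2$ batches and constant $\epsilon$, we locate the exponent of $n$ between $1/(r+1)$ and $1/r$ but do not determine it. The extra batch in the lower bound comes from the union bound over $2^T$ transcripts in (10).
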